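# On two further relaxations of the Mangasarian–Fromovitz constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed Mangasarian–Fromovitz constraint qualification, also known as CRSC, guarantees a local error bound for a finite system of continuously differentiable equations and inequalities. We weaken it in two independent ways. The first new condition yields the error bound for all continuously differentiable systems. It is strictly weaker than the recent constrained CRSC condition and admits feasible sets that have no description satisfying the Mangasarian–Fromovitz condition. The second requires only a common bound on the Hoffman constants of the linearizations at nearby points. For analytic data, and more generally for definable $C^1$ data, it yields the error bound with that same constant. For $C^k$ data it yields the error bound up to a remainder $o(\|x-\bar x\|^k)$, which cannot be reduced in general. An application to second order optimality conditions for $C^2$ problems is given.

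**Keywords** Nonlinear programming · Constraint qualifications · Error bounds · Constant rank · Hoffman constant · O-minimal structures

**Mathematics Subject Classification** 49K40 · 90C30 · 90C31

## 1 Introduction

The object of this paper is the constraint system

$$C=\{x\in\mathbb R^n\mid f_i(x)=0,\ i\in I_1;\ f_i(x)\le 0,\ i\in I_2\},\tag{1}$$

with finitely many functions $f_i$, all continuously differentiable near a point $\bar x\in C$. The norm is Euclidean, and the violation of (1) is measured by

$$\varphi(x):=\max\{0;\ |f_i(x)|,\ i\in I_1;\ f_i(x),\ i\in I_2\}.$$

**Definition 1** System (1) has the *error bound property* at $\bar x$ if, for some $\alpha>0$, one has $d(x,C)\le\alpha\varphi(x)$ for all $x$ near $\bar x$.

This property is local. We therefore discard the inequalities that are inactive at $\bar x$ and replace each equation by two opposite inequalities. This gives functions $g_i$, $i\in I$, with $g_i(\bar x)=0$ such that, near $\bar x$,

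$$C=\{x\mid g_i(x)\le0,\ i\in I\},\qquad \varphi(x)=\max\{0;\ g_i(x),\ i\in I\}.$$

Write $a_i:=\nabla g_i(\bar x)$. For $S\subset I$, let $L_S(y)$ and $K_S(y)$ be the subspace and the convex cone generated by the vectors $\nabla g_i(y)$, $i\in S$. Both equal $\{0\}$ if $S=\emptyset$. Put

$$\Gamma_S(y):=\{z\mid\langle\nabla g_i(y),z\rangle\le0,\ i\in S\},\qquad J:=\{i\in I\mid \langle a_i,z\rangle=0\ \text{for all }z\in\Gamma_I(\bar x)\}.$$

The set $J$ corresponds to $I_1\cup I_2^0(\bar x)$ in the notation of [14].

**Definition 2** The *relaxed Mangasarian–Fromovitz constraint qualification* (RMFCQ) holds at $\bar x$ if $\dim L_J(y)$ is constant for $y$ near $\bar x$.

This condition appears in [18] and, as the *constant rank of the subspace component* (CRSC) condition, in [5]. It is weaker than both the Mangasarian–Fromovitz constraint qualification (MFCQ) and the constant rank constraint qualification.

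Kruger, Minchenko and Outrata [14, Theorem 4] proved that RMFCQ implies the error bound property when the gradients are locally Lipschitz. Guo, Zhang and Lin [11] removed the Lipschitz assumption. Recently, Andreani, da Rosa and Secchin [1] obtained the error bound under the following weaker condition.

**Definition 3** The *constrained CRSC* condition (C-CRSC) holds at $\bar x$ if there is a set $J_1\subset J$ such that

(i) $\dim L_{J_1}(y)$ is constant near $\bar x$, and $K_{J_1}(\bar x)$ is a subspace;

(ii) $\dim L_J(y)$ is constant for $y$ near $\bar x$ satisfying $g_i(y)=0$, $i\in J_1$.

RMFCQ is the case $J_1=\emptyset$. Under C-CRSC the set $C$ can be rewritten locally so that MFCQ holds, and C-CRSC is described in [2] as the weakest known sufficient condition for this.

Sufficient conditions for the error bound of a different nature include quasinormality [19], its directional version [8] and Gfrerer's second order condition [10]. There are also exact characterizations in terms of the constraints violated along infeasible sequences [4,15]. Like RMFCQ, the conditions studied here instead prescribe relations among the gradients at points near $\bar x$.

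We introduce two such conditions, the *facial positive generator* condition (FPG) and the *uniform Hoffman constraint qualification* (UHCQ), and prove that

$$\begin{aligned}&\text{RMFCQ}\ \Rightarrow\ \text{C-CRSC}\ \Rightarrow\ \text{FPG}\ \Rightarrow\ \text{error bound}&&\text{for all }C^1\text{ data},\\ &\text{RMFCQ}\ \Rightarrow\ \text{UHCQ}\ \Rightarrow\ \text{error bound}&&\text{for definable }C^1\text{ data}.\end{aligned}$$

Neither new condition implies the other, and neither implies that $C$ has a description satisfying MFCQ. Definability cannot be omitted from the last implication, even for $C^\infty$ data.

The paper is organized as follows. Section 2 defines the two conditions and compares them with earlier ones. Section 3 proves the error bound under FPG. Section 4 treats UHCQ, including the constant in the error bound and the sharp remainder for $C^k$ data. Section 5 applies the latter estimate to second order optimality conditions.

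## 2 Two relaxations of RMFCQ

We shall use two facts about $J$:

$$\lambda\ge0,\quad \sum_{i\in I}\lambda_ia_i=0\quad\Longrightarrow\quad\lambda_i=0\ \text{ for } i\notin J;\tag{2}$$

$$\sum_{i\in J}\bar\lambda_ia_i=0\ \text{ for some }\bar\lambda_i>0,\ i\in J,\quad\text{and hence}\quad K_J(\bar x)=L_J(\bar x).\tag{3}$$

To get (2), multiply the relation by an arbitrary $z\in\Gamma_I(\bar x)$. For $j\in J$, the Farkas lemma gives $-a_j\in K_I(\bar x)$, that is, a relation as in (2) with $\lambda_j>0$. Adding these relations gives (3).

Call a pair $(B,D)$ of disjoint subsets of $I$ *regular* if the system $g_b=0$ $(b\in B)$, $g_j\le0$ $(j\in D)$ satisfies MFCQ at $\bar x$. Equivalently,

$$\sum_{b\in B}\beta_ba_b+\sum_{j\in D}\mu_ja_j=0,\quad\mu\ge0\quad\Longrightarrow\quad\beta=0,\ \mu=0.$$

Call $B$ *independent* if the vectors $a_b$, $b\in B$, are linearly independent. The empty set is allowed. For such $B$, the set $M_B:=\{y\mid g_b(y)=0,\ b\in B\}$ is a $C^1$ manifold near $\bar x$. Given $V\subset I$ and an independent $B\subset V$, put

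$$V_B:=\{j\in V\mid a_j\notin L_B(\bar x)\},\qquad F_B:=\{y\in M_B\mid g_j(y)<0,\ j\in V_B\}.$$

**Definition 4** The *facial positive generator* condition (FPG) holds at $\bar x$ if there are a set $V\subset I$ and a neighbourhood $U$ of $\bar x$ with the following property. For every independent $B\subset V$, every $y\in F_B\cap U$ and every $i\in J$, there is a set $D\subset V_B$ such that $(B,D)$ is regular and

$$\nabla g_i(y)\in L_B(y)+K_D(y).\tag{4}$$

Constant rank assumptions produce inclusions of the form $\nabla g_i(y)\in L_B(y)$. In (4) the rank may increase, provided that the new component points into a cone of other gradients. The use of positive generators goes back to the constant positive generator condition of [5], which does not by itself give an error bound.

**Proposition 1** *C-CRSC, and in particular RMFCQ, implies FPG with $V=J$.*

*Proof* If $B$ is independent and $\nabla g_i(y)\in L_B(y)$ for all $y\in M_B$ near $\bar x$, then $g_i$ vanishes on $M_B$ near $\bar x$, because its derivative along $M_B$ is zero. The converse also holds.

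Choose $B_1\subset J_1$ indexing a basis of $L_{J_1}(\bar x)$, and extend it to $B_0\subset J$ indexing a basis of $L_J(\bar x)$. By Definition 3(i), the functions $g_i$, $i\in J_1$, vanish on $M_{B_1}$ near $\bar x$. So Definition 3(ii) applies on $N:=M_{B_0}\subset M_{B_1}$, and all $g_i$, $i\in J$, vanish on $N$ near $\bar x$.

Let $V=J$ and let $B\subset J$ be independent. If $B$ indexes a basis of $L_J(\bar x)$, then the manifolds $N\subset M_B$ have the same dimension and coincide near $\bar x$. Hence (4) holds with $D=\emptyset$.

Otherwise $V_B\ne\emptyset$, and we show that $F_B$ has no points near $\bar x$. Suppose that $y_m\in F_B$ and $y_m\to\bar x$. Then $y_m\notin N$ for large $m$. Let $q_m$ be a point of $N$ nearest to $y_m$. The unit vectors $(y_m-q_m)/\|y_m-q_m\|$ lie in $L_{B_0}(q_m)$, so along a subsequence they converge to a unit vector $e\in L_J(\bar x)$. For $j\in J$ we have

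$$g_j(y_m)/\|y_m-q_m\|\to\langle a_j,e\rangle.$$

Thus $e\perp L_B(\bar x)$ and $\langle a_j,e\rangle\le0$ for $j\in V_B$. It follows that $\langle a_j,e\rangle\le0$ for all $j\in J$. By (3), $e=0$, a contradiction. □

For the second relaxation, let $h_S(y)$ be the least $H\ge0$ such that

$$d(z,\Gamma_S(y))\le H\max\{0;\ \langle\nabla g_i(y),z\rangle,\ i\in S\}\quad\text{for all }z\in\mathbb R^n.\tag{5}$$

It is finite by Hoffman's theorem [12].

**Definition 5** The *uniform Hoffman constraint qualification* (UHCQ) holds at $\bar x$ if $h_I$ is bounded on a neighbourhood of $\bar x$.

The behaviour of Hoffman constants under perturbations of the matrix was studied in [7,16]. The next lemma collects standard dual descriptions of these constants.

**Lemma 1** *For $H>0$, the following are equivalent:*

(a) *$h_S(y)\le H$;*

(b) *every $v\in K_S(y)$ equals $\sum_{i\in S}\mu_i\nabla g_i(y)$ for some $\mu\ge0$ with $\sum\mu_i\le H\|v\|$;*

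(c) *if $w\in\mathbb R^n$, $\sigma:=\max_{i\in S}\langle\nabla g_i(y),w\rangle>0$, and $v$ is a convex combination of gradients attaining this maximum, then $H\|v\|\ge1$.*

*Proof* The left side of (5) is the support function of $\{v\in K_S(y)\mid\|v\|\le1\}$. The right side is that of $H\operatorname{conv}\{0;\ \nabla g_i(y),\ i\in S\}$. This gives (a) ⇔ (b).

If (b) holds and $v,w$ are as in (c), then $\sigma=\langle v,w\rangle\le H\|v\|\sigma$, which proves (c).

Assume (c) and let $0\ne v\in K_S(y)$. Choose a representation of $v$ with $\mu\ge0$ and minimal $\tau:=\sum\mu_i$. By linear programming duality, there is a $w$ with $\langle\nabla g_i(y),w\rangle\le1$ for $i\in S$, with equality whenever $\mu_i>0$. Applying (c) to $v/\tau$ gives $\tau\le H\|v\|$. □

By (b), UHCQ implies the *cone-continuity property* of [6], namely $\operatorname{Lim\,sup}_{y\to\bar x}K_I(y)\subset K_I(\bar x)$. The next proposition restates UHCQ without constants. It also shows that RMFCQ is exactly UHCQ for the subsystem indexed by $J$.

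**Proposition 2**

(i) *UHCQ holds at $\bar x$ if and only if, for all $y$ near $\bar x$, the cone $K_I(y)$ is the union of the cones $K_D(y)$ over those $D\subset I$ for which $(\emptyset,D)$ is regular.*

(ii) *RMFCQ holds at $\bar x$ if and only if $h_J$ is bounded near $\bar x$.*

(iii) *RMFCQ implies UHCQ.*

*Proof* (i) The pair $(\emptyset,D)$ is regular exactly when $0\notin\operatorname{conv}\{a_i,\ i\in D\}$. Hence there is a $c>0$ such that $\|\sum_{i\in D}\mu_i\nabla g_i(y)\|\ge c\sum\mu_i$ for all such $D$, all $\mu\ge0$ and all $y$ near $\bar x$. The covering property therefore gives Lemma 1(b) with $H=1/c$.

Conversely, let $h_I(y)\le H$ and $\max_i\|\nabla g_i(y)-a_i\|<1/H$. For $0\ne v\in K_I(y)$, let $D$ be the support of the minimal representation used in the proof of Lemma 1. By (c), all points of $\operatorname{conv}\{\nabla g_i(y),\ i\in D\}$ have norm at least $1/H$. So $(\emptyset,D)$ is regular.

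(ii) We may assume that $J\neq\emptyset$. Under RMFCQ there is a $c>0$ such that, for $y$ near $\bar x$,

$$\max_{i\in J}\langle\nabla g_i(y),z\rangle\ge c\|z\|\quad\text{for all }z\in L_J(y).$$

Indeed, otherwise passing to the limit and using the constant rank gives a unit vector in $L_J(\bar x)\cap\Gamma_J(\bar x)$, contrary to (3). Apply this inequality to the projection $z'$ of an arbitrary $z$ onto $L_J(y)$. Since $z-z'\in\Gamma_J(y)$, we get $h_J(y)\le1/c$.

Conversely, let $h_J\le H$ near $\bar x$. The vector $\sum_{i\in J}\bar\lambda_i\nabla g_i(y)$ tends to $0$ as $y\to\bar x$. By Lemma 1(b), it equals $\sum_{i\in J}\mu_i\nabla g_i(y)$ with $0\le\mu_i<\bar\lambda_i$ for $y$ near $\bar x$. Subtraction gives a vanishing combination with positive coefficients, so $K_J(y)=L_J(y)$.

If $\dim L_J(y)>\dim L_J(\bar x)$, take a unit vector $v\in L_J(y)$ orthogonal to $L_J(\bar x)$ and represent it as in Lemma 1(b). Then

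$$1=\sum_{i\in J}\mu_i\langle\nabla g_i(y)-a_i,v\rangle\le H\max_{i\in J}\|\nabla g_i(y)-a_i\|,$$

which is impossible near $\bar x$. Since the rank is lower semicontinuous, it is constant near $\bar x$.

(iii) Suppose that $h_I(y_m)\to\infty$ for some $y_m\to\bar x$. By Lemma 1, after passing to a subsequence, there are vectors $w_m$ and a fixed $A\subset I$ such that the maximum $\max_{i\in I}\langle\nabla g_i(y_m),w_m\rangle$ is positive and attained at every $i\in A$, and

$$d(0,\operatorname{conv}\{\nabla g_i(y_m),\ i\in A\})\to0.$$

So some convex combination $\sum_{i\in A}\lambda_ia_i$ vanishes. By (2), it involves only indices from $J$. The vectors $\sum\lambda_i\nabla g_i(y_m)$ tend to $0$, and Lemma 1(c) with $S=J$ shows that $h_J(y_m)\to\infty$. By (ii), RMFCQ fails. □

Both new conditions are strictly weaker than RMFCQ. To see this, we add a free variable to a system from [5].

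*Example 1* In $\mathbb R^3$, let $\bar x=0$ and

$$g_1(x)=x_1^3-x_2,\qquad g_2(x)=x_1^3+x_2,\qquad g_3(x)=x_1.$$

Then $J=\{1,2\}$ and

$$\nabla g_1(y)+\nabla g_2(y)=6y_1^2\,\nabla g_3(y).\tag{6}$$

Hence $K_I(y)=K_{\{1,3\}}(y)\cup K_{\{2,3\}}(y)$, and UHCQ holds.

FPG holds with $V=I$. For $B=\emptyset$ or $B=\{3\}$, take $D=\{i\}$ in (4). For $B=\{1\}$ or $B=\{2\}$, take $D=\{3\}$ and use (6). For $B=\{1,3\}$ or $B=\{2,3\}$, take $D=\emptyset$.

The set $C=\{x\mid |x_2|\le-x_1^3\}$ has interior points arbitrarily close to $0$, while its tangent cone at $0$ has empty interior. So no local description of $C$ satisfies MFCQ, and C-CRSC fails.

Moreover, $a_1+a_2=0$, and both $g_1$ and $g_2$ are positive at the points $(t^2,0,t)$, $t>0$. These points approach $0$ in the direction $(0,0,1)\in\Gamma_I(0)$. Thus quasinormality and directional quasinormality fail. So does the second order condition of [10], since all Hessians vanish at $0$. △

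The two conditions are independent of each other.

*Example 2* The equations $x_2=0$, $x_1x_2=0$ satisfy C-CRSC, and hence FPG, at $0\in\mathbb R^2$. Here $I=J$ and RMFCQ fails, so UHCQ fails by Proposition 2(ii).

Now let $g_1=x_2+x_1^3$, $g_2=x_2-x_1^3$, $g_3=x_2^3$ and $\bar x=0$, so that $J=\{3\}$. Since $K_I(y)=K_{\{1,2\}}(y)$, UHCQ holds. If $V$ contains some $b\in\{1,2\}$, take $B=\{b\}$. Otherwise take $B=\emptyset$. In either case $V_B=\emptyset$, and $\nabla g_3(y)\notin L_B(y)$ for all $y\in M_B$ with $y_2\ne0$. Hence FPG fails. △

## 3 FPG and error bounds

**Theorem 1** *Let the functions in (1) be continuously differentiable near $\bar x\in C$. If FPG holds at $\bar x$, then (1) has the error bound property at $\bar x$.*

For $x\notin C$ near $\bar x$, put

$$A(x):=\{i\in I\mid g_i(x)=\varphi(x)\},\qquad s(x):=d\big(0,\operatorname{conv}\{\nabla g_i(x),\ i\in A(x)\}\big).$$

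The first lemma is a case of the classical descent criterion, which goes back to Ioffe [13]; see also [15].

**Lemma 2** *If $H>0$ and $Hs(x)\ge1$ for all $x\notin C$ near $\bar x$, then $d(x,C)\le H\varphi(x)$ for all $x$ near $\bar x$.*

*Proof* Let the hypothesis hold within distance $2\rho$ of $\bar x$. Suppose that $\|x-\bar x\|\le\rho$ and $d(x,C)>\alpha\varphi(x)$ for some $\alpha>H$. Let $y$ minimize $\varphi+\alpha^{-1}\|\cdot-x\|$ over the closed ball with centre $x$ and radius $d(x,C)$. Then $\|y-x\|\le\alpha\varphi(x)<d(x,C)$, so $y$ is interior to the ball and $y\notin C$.

Let $v$ be the element of least norm in $\operatorname{conv}\{\nabla g_i(y),\ i\in A(y)\}$. Then $\langle\nabla g_i(y),v\rangle\ge\|v\|^2$ for $i\in A(y)$. So the derivative of the minimized function at $y$ in the direction $-v/\|v\|$ is at most $-s(y)+\alpha^{-1}<0$, a contradiction. □

The second lemma shows that it suffices to estimate the distance to the larger set $C_J:=\{x\mid g_i(x)\le0,\ i\in J\}$.

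**Lemma 3** *If $d(x,C_J)\le\kappa\varphi(x)$ for some $\kappa$ and all $x$ near $\bar x$, then (1) has the error bound property at $\bar x$.*

*Proof* Otherwise Lemma 2 gives points $x_m\notin C$ with $x_m\to\bar x$ and $s(x_m)\to0$. We may assume that $A(x_m)=A$ is fixed. Then some convex combination $\sum_{i\in A}\lambda_ia_i$ vanishes, and by (2) it involves only indices from $J$.

The function $g:=\sum\lambda_ig_i$ satisfies $\nabla g(\bar x)=0$, $g(x_m)=\varphi(x_m)>0$ and $g\le0$ on $C_J$. If $q_m$ is a point of $C_J$ nearest to $x_m$, then

$$\varphi(x_m)\le g(x_m)-g(q_m)=o(\|x_m-q_m\|)=o(\varphi(x_m)),$$

a contradiction. □

*Proof of Theorem 1* Let $\bar x=0$, and let $V$ be as in Definition 4. For independent $B\subset V$, put

$$E_B:=\{y\in M_B\mid g_j(y)\le0,\ j\in V_B\}.$$

If $j\in V_B$, then $B\cup\{j\}$ is independent and $V_{B\cup\{j\}}\subset V_B$. Both steps below use downward induction on the size of $B$. For maximal $B$ we have $V_B=\emptyset$, and the induction hypothesis is not needed.

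*Step 1. For every independent $B\subset V$, all points of $E_B$ near $0$ belong to $C_J$.*

Suppose that, for some $i\in J$, the function $g_i$ is positive at points of $E_B$ arbitrarily close to $0$. Take $\rho_m\downarrow0$. Choose $\varepsilon_m>0$ so small that the maximum of $g_i(y)-\varepsilon_m\|y\|^2$ over the compact set $\{y\in E_B\mid\|y\|\le\rho_m\}$ is positive. Let it be attained at $y_m$. Then $y_m\ne0$ and $g_i(y_m)>0$.

If $g_j(y_m)=0$ for some $j\in V_B$, then $y_m\in E_{B\cup\{j\}}$. For large $m$ this contradicts the induction hypothesis. Hence $y_m\in F_B$ for large $m$.

We may assume that $u_m:=y_m/\|y_m\|\to u$. Then $\|u\|=1$ and

$$\langle a_b,u\rangle=0,\ \ b\in B;\qquad\langle a_j,u\rangle\le0,\ \ j\in V_B.\tag{7}$$

In particular, $u_m$ and the vectors $\nabla g_b(y_m)$, $b\in B$, are linearly independent for large $m$. Only the equations $g_b=0$ and the ball constraint can be active at $y_m$. The Lagrange multiplier rule therefore gives

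$$\nabla g_i(y_m)\in t_mu_m+L_B(y_m),\qquad t_m\ge2\varepsilon_m\|y_m\|>0.$$

Together with (4), this yields

$$u_m\in L_B(y_m)+K_D(y_m),$$

where, after passing to a subsequence, $D\subset V_B$ is fixed and $(B,D)$ is regular.

The coefficients in these representations of $u_m$ are bounded. Otherwise, normalizing them and passing to the limit would contradict regularity. Hence $u\in L_B(0)+K_D(0)$, and (7) gives $\langle u,u\rangle\le0$, a contradiction.

*Step 2. For every independent $B\subset V$, there is a $\kappa_B$ such that $d(x,C_J)\le\kappa_B\varphi(x)$ for all $x\in M_B$ near $0$.*

If $x\in E_B$, then $d(x,C_J)=0$ by Step 1. Otherwise $0<g_j(x)\le\varphi(x)$ for some $j\in V_B$. As $B\cup\{j\}$ is independent, the corresponding functions are part of a $C^1$ coordinate system at $0$. Setting the coordinate $g_j$ to zero gives a point $x'\in M_{B\cup\{j\}}$ with $\|x-x'\|\le c\varphi(x)$, where $c$ does not depend on $x$.

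If $\ell$ is a local Lipschitz constant of $\varphi$, then $\varphi(x')\le(1+c\ell)\varphi(x)$. Since $x'\to0$ as $x\to0$, the induction hypothesis gives

$$d(x,C_J)\le\big(c+\kappa_{B\cup\{j\}}(1+c\ell)\big)\varphi(x).$$

This proves Step 2. For $B=\emptyset$ it is the hypothesis of Lemma 3, and the theorem follows. □

By Proposition 1 and Example 1, Theorem 1 strictly strengthens [14, Theorem 4], its $C^1$ version in [11], and the error bound under C-CRSC in [1]. The price is that FPG involves several index sets, whereas RMFCQ involves one.

## 4 UHCQ and error bounds

We call functions *definable near a point* if their restrictions to some ball around it are definable in one o-minimal structure on the real field [9]. Real analytic functions and semialgebraic functions are examples.

**Theorem 2** *Let the functions $g_i$ be continuously differentiable near $\bar x$, let $H>0$, and suppose that $h_I(y)\le H$ for all $y$ near $\bar x$.*

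(i) *If the $g_i$ are definable near $\bar x$, then*

$$d(x,C)\le H\varphi(x)\quad\text{for all }x\text{ near }\bar x.$$

(ii) *If the $g_i$ are of class $C^k$ near $\bar x$ for an integer $k\ge1$, then for every $\alpha>H$,*

$$d(x,C)\le\alpha\varphi(x)+o(\|x-\bar x\|^k)\quad\text{as }x\to\bar x.$$

We need the following facts from [9].

- Derivatives of definable functions are definable, and so are sets given by first order formulas in definable data.
- *Monotonicity.* A definable function on $(0,\varepsilon)$ is, after $\varepsilon$ is decreased, continuously differentiable, monotone and of constant sign (positive, zero or negative).
- *Curve selection.* If $E$ is definable and $0\in\operatorname{cl}E$, there is a continuous definable curve $\gamma:[0,\varepsilon)\to\mathbb R^n$ with $\gamma(0)=0$ and $\gamma(t)\in E$ for $t>0$.

The next lemma provides an outward direction in which the largest functions also grow fastest. This way of using curve selection goes back to Milnor [17, §3].

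**Lemma 4** *Let $p_i$, $i\in I$, be definable and $C^1$ near $0$, with $p_i(0)=0$. Add the function $p_0:=0$ and put $\Phi:=\max_{i\in I\cup\{0\}}p_i$. For every $x\ne0$ near $0$ there is a unit vector $w$ such that, with $\sigma:=\max_{i\in I\cup\{0\}}\langle\nabla p_i(x),w\rangle\ge0$,*

(a) *$\langle w,x\rangle\ge\|x\|/2$;*

(b) *$\langle\nabla p_i(x),w\rangle=\sigma$ for all $i\in I\cup\{0\}$ with $p_i(x)=\Phi(x)$;*

(c) *$\sigma>0$ if $\Phi(x)>0$.*

*Proof* The set $E$ of nonzero points of a small ball for which no such $w$ exists is definable. Suppose that $0\in\operatorname{cl}E$, and select a curve $\gamma$ as above. By monotonicity, we may reparametrize it so that $\|\gamma(t)\|=t$ and assume that it is $C^1$ on $(0,\varepsilon)$.

The components of $\gamma(t)/t$ and $\gamma'(t)$ have limits in $[-\infty,\infty]$ as $t\downarrow0$, and these limits agree by l'Hôpital's rule. So both vectors converge to the same unit vector. Hence (a) holds for $x=\gamma(t)$ and $w=\gamma'(t)/\|\gamma'(t)\|$ when $t$ is small.

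For $i,j\in I\cup\{0\}$, put $q:=(p_i-p_j)\circ\gamma$. The derivative $q'$ has constant sign for small $t>0$. Since $q(0)=0$, the function $q$ has the same sign. Thus the numbers $\langle\nabla p_i(x),w\rangle$ are ordered exactly as the numbers $p_i(x)$ are. This gives (b) and (c), contradicting $\gamma(t)\in E$. □

The last lemma uses the penalty argument behind the sequential optimality conditions of [3].

**Lemma 5** *Suppose that $h_I\le H$ near $\bar x$. If $x\notin C$ is near $\bar x$ and $q$ is a point of $C$ nearest to $x$, then*

$$\frac{x-q}{\|x-q\|}=\sum_{i\in I}\mu_i\nabla g_i(q)\quad\text{for some }\mu\ge0\text{ with }\sum_{i\in I}\mu_i\le H.$$

*Proof* Let $y_m$ minimize

$$\|y-x\|^2+\|y-q\|^2+m\sum_{i\in I}\max\{0,g_i(y)\}^2$$

over a small closed ball centred at $q$. The minimum is at most $\|q-x\|^2$. So every cluster point $y$ of $(y_m)$ is feasible and satisfies $\|y-x\|^2+\|y-q\|^2\le\|q-x\|^2$, which forces $y=q$.

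For large $m$, the point $y_m$ is therefore interior to the ball, and stationarity gives $x+q-2y_m\in K_I(y_m)$. Apply Lemma 1(b) to these vectors and pass to the limit. □

*Proof of Theorem 2* Let $\bar x=0$.

(i) Apply Lemma 4 to $p_i=g_i$. For $x\notin C$ near $0$, it gives a vector $w$ for which $\max_{i\in I}\langle\nabla g_i(x),w\rangle$ is positive and attained at every $i\in A(x)$. Lemma 1(c) yields $Hs(x)\ge1$, and Lemma 2 applies.

(ii) Let $p_i$ be the Taylor polynomial of $g_i$ of order $k$ at $0$, let $\Phi$ be as in Lemma 4, and put $\psi:=d(\cdot,C)$. There are $\ell\ge0$ and a nonnegative function $\varepsilon$, with $\varepsilon(x)\to0$ as $x\to0$, such that

$$\|\nabla g_i(q)-\nabla p_i(x)\|\le\ell\psi(x)+\varepsilon(x)\|x\|^{k-1},\qquad i\in I,\tag{8}$$

whenever $x$ is near $0$ and $q$ is a point of $C$ nearest to $x$. For $k\ge2$, this follows from the Lipschitz continuity of $\nabla g_i$ and Taylor's formula. For $k=1$, it holds with $\ell=0$, because $\nabla p_i=a_i$ and $\|q\|\le2\|x\|$.

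Fix $\delta>0$, put $c:=2H\ell$, and consider the continuous function

$$\Theta(x):=e^{-c\|x\|}\psi(x)-H\Phi(x)-\delta\|x\|^k.$$

Choose $\rho>0$ so that, for $0<\|x\|\le\rho$, Lemmas 4 and 5 and inequality (8) apply and $H\varepsilon(x)<\delta/2$. We claim that $\Theta\le0$ on the ball $\|x\|\le\rho$.

Suppose instead that $\Theta$ has a positive maximum over this ball at $x$. Then $x\ne0$ and $x\notin C$. Take $w$ and $\sigma$ from Lemma 4, and put $b:=\langle w,x\rangle/\|x\|\ge1/2$. As $t\downarrow0$,

$$\|x-tw\|=\|x\|-tb+o(t),\qquad\Phi(x-tw)=\Phi(x)-t\sigma+o(t).\tag{9}$$

In particular, $x-tw$ stays in the ball for small $t>0$.

Take $t_m\downarrow0$ and points $q_m\in C$ nearest to $x-t_mw$. We may assume that $q_m\to q$, where $q$ is a point of $C$ nearest to $x$. Put $v:=(x-q)/\|x-q\|$. By convexity of the norm,

$$\psi(x-t_mw)\ge\|x-q_m\|-t_m\Big\langle\frac{x-q_m}{\|x-q_m\|},w\Big\rangle\ge\psi(x)-t_m\langle v,w\rangle+o(t_m).\tag{10}$$

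Lemma 5 and (8) give

$$\langle v,w\rangle\le H\big(\sigma+\ell\psi(x)+\varepsilon(x)\|x\|^{k-1}\big).\tag{11}$$

Using (9)–(11), together with $cb\ge H\ell$ and $\sigma\ge0$, we obtain

$$\begin{aligned}\liminf_{m\to\infty}\frac{\Theta(x-t_mw)-\Theta(x)}{t_m}&\ge e^{-c\|x\|}\big(cb\,\psi(x)-\langle v,w\rangle\big)+H\sigma+\delta kb\|x\|^{k-1}\\&\ge\big(\delta/2-H\varepsilon(x)\big)\|x\|^{k-1}>0.\end{aligned}$$

This contradicts the maximality of $x$ and proves the claim.

Thus $\psi(x)\le e^{c\|x\|}(H\Phi(x)+\delta\|x\|^k)$ near $0$. Since $\Phi(x)=\varphi(x)+o(\|x\|^k)$ and $He^{c\|x\|}\le\alpha$ near $0$, it follows that

$$\limsup_{x\to0}\frac{\psi(x)-\alpha\varphi(x)}{\|x\|^k}\le\delta.$$

As $\delta>0$ was arbitrary, (ii) follows. □

Theorem 2 has a converse once the reference point is allowed to vary. For $y$ near $\bar x$, consider the shifted system and its residual,

$$C(y):=\{x\mid g_i(x)\le g_i(y),\ i\in I\},\qquad\varphi_y(x):=\max\{0;\ g_i(x)-g_i(y),\ i\in I\}.$$

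**Theorem 3** *Let the $g_i$ be of class $C^k$, $k\ge1$, on an open neighbourhood $U$ of $\bar x$, and let $H>0$. The following are equivalent:*

(a) *$h_I\le H$ on $U$;*

(b) *for all $y\in U$ and $\alpha>H$, one has $d(x,C(y))\le\alpha\varphi_y(x)+o(\|x-y\|^k)$ as $x\to y$.*

*If the $g_i$ are also definable near each point of $U$, these conditions are equivalent to*

(c) *each $y\in U$ has a neighbourhood on which $d(\cdot,C(y))\le H\varphi_y$.*

*Proof* Theorem 2, applied at $y$ to the functions $g_i-g_i(y)$, shows that (a) implies (b) and, in the definable case, (c). Clearly (c) implies (b).

Assume (b), and fix $y\in U$, $z\in\mathbb R^n$ and $\alpha>H$. Let $q_t$ be a point of $C(y)$ nearest to $y+tz$. The vectors $(q_t-y)/t$ are bounded as $t\downarrow0$. Any cluster point $z'$ belongs to $\Gamma_I(y)$ and, by (b), satisfies

$$\|z-z'\|\le\alpha\max\{0;\ \langle\nabla g_i(y),z\rangle,\ i\in I\}.$$

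Hence $h_I(y)\le\alpha$ for every $\alpha>H$, which is (a). □

For definable $C^1$ data, UHCQ is therefore necessary and sufficient for the nearby shifted systems to have error bounds with a common constant. The best common constant is that of their linearizations.

The next example shows that definability cannot be dropped from Theorem 2(i), and that the remainder in Theorem 2(ii) is sharp.

*Example 3* Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $r_j:=4^{-j}$, take any positive numbers $c_j=o(r_j^k)$, and define

$$P(t):=\sum_{j\ge1}c_j\,\chi(t/r_j-1),\qquad Q(t):=\sum_{j\ge1}c_j\,\chi(t/r_j-2).$$

The function $P$ varies only on the intervals $[r_j,2r_j]$, and $Q$ only on the intervals $[2r_j,3r_j]$. Hence $P'Q'=0$ everywhere. On these intervals, the derivatives of order $m$, $1\le m\le k$, are $O(c_jr_j^{-m})$ and tend to zero as $j\to\infty$. So $P$ and $Q$ are of class $C^k$ and vanish at $0$ together with these derivatives.

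In $\mathbb R^2$, let $\bar x=0$ and

$$g_1=x_2,\qquad g_2=x_2+Q(x_1)-P(x_1),\qquad g_3=(x_2+Q(x_1))^3.$$

At every $y$, the vector $(Q'(y_1),1)$ equals $\nabla g_1(y)$ or $\nabla g_2(y)$. Thus $K_I(y)=K_{\{1,2\}}(y)$. Both generators have second coordinate $1$, so Lemma 1(b) gives $h_I\le1$ everywhere.

Let $x^j:=(3r_j,0)$. We have $P(3r_j)=Q(3r_j)=\tau_j$, where $\tau_j:=\sum_{i\ge j}c_i$. Hence $\varphi(x^j)=\tau_j^3$. The function $x_2+Q(x_1)$ is nonpositive on $C$ and $2$-Lipschitz near $0$, so $d(x^j,C)\ge\tau_j/2$ for large $j$. For every $\alpha>0$ and all large $j$, it follows that

$$d(x^j,C)-\alpha\varphi(x^j)\ge c_j/3.$$

So the error bound property fails. With $c_j=r_j^{\,j}$ the data are of class $C^\infty$. Given any positive function $\omega(t)=o(t^k)$, the choice $c_j=3\omega(3r_j)$ gives a $C^k$ system whose remainder at $x^j$ is at least $\omega(\|x^j\|)$ for large $j$. △

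## 5 An application in second order analysis

Consider the problem of minimizing $f_0(x)$ subject to $x\in C$. The second order condition below is classical under MFCQ and follows by exact penalization whenever the error bound property holds. Example 3 shows that UHCQ does not provide this property for $C^2$ data. The remainder in Theorem 2(ii) is nevertheless small enough for the usual argument.

**Theorem 4** *Let $f_0$ and $g_i$, $i\in I$, be of class $C^2$ near a local minimizer $\bar x$ at which UHCQ holds. For every $z\in\Gamma_I(\bar x)$ with $\langle\nabla f_0(\bar x),z\rangle\le0$, there is a $\lambda\ge0$ such that*

$$\nabla f_0(\bar x)+\sum_{i\in I}\lambda_ia_i=0,\qquad\Big\langle\Big(\nabla^2f_0(\bar x)+\sum_{i\in I}\lambda_i\nabla^2g_i(\bar x)\Big)z,z\Big\rangle\ge0.$$

*Proof* Since $f_0$ is locally Lipschitz, Theorem 2(ii) with $k=2$ gives a $\beta>0$ such that

$$f_0(x)-f_0(\bar x)+\beta\varphi(x)\ge-o(\|x-\bar x\|^2).$$

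Put $a_0:=\nabla f_0(\bar x)$, $b_0:=\langle\nabla^2f_0(\bar x)z,z\rangle$, $b_i:=\langle\nabla^2g_i(\bar x)z,z\rangle$ and $I(z):=\{i\in I\mid\langle a_i,z\rangle=0\}$.

For $u\in\mathbb R^n$, substitute $x=\bar x+tz+t^2u/2$ with $t>0$. The constraints outside $I(z)$ are negative for small $t$. Drop the nonpositive term $t\langle a_0,z\rangle$, divide by $t^2/2$ and let $t\downarrow0$. This gives

$$\langle a_0,u\rangle+b_0+\beta\max\{0;\ \langle a_i,u\rangle+b_i,\ i\in I(z)\}\ge0.$$

The left side is the maximum of

$$\Big\langle a_0+\sum\lambda_ia_i,u\Big\rangle+b_0+\sum\lambda_ib_i$$

over the compact convex set of all $\lambda\ge0$ supported in $I(z)$ with $\sum\lambda_i\le\beta$. By the minimax theorem, one such $\lambda$ makes this expression nonnegative for every $u$. Hence $a_0+\sum\lambda_ia_i=0$ and $b_0+\sum\lambda_ib_i\ge0$. □

*Remark 1* UHCQ cannot be replaced here by the cone-continuity property. The origin minimizes $-x_2$ subject to $x_2-x_1^2\le0$ and $x_2^3\le0$, and that property holds there. Every multiplier has $\lambda_1=1$, so the quadratic form in Theorem 4 equals $-2$ at $z=(1,0)$.
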